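# Optimal rates for high-frequency factor loadings under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how precisely the loadings of an approximate factor model can be estimated from $M$ high-frequency observations of $N$ assets. When the idiosyncratic covariance matrix has bounded row sums, principal components have a worst-case error of order $M^{-1/2}+N^{-1}$. I show that this is optimal for factors with constant volatility, but not for factors with stochastic volatility. Suppose that prices are continuous, the factors are independent of the residuals and have nondegenerate volatility of volatility, and the idiosyncratic covariances move at most at diffusive speed. Then the minimax rate is
$$M^{-1/2}+N^{-1/2}M^{-1/4}+N^{-2}.$$
If only the idiosyncratic eigenvalues are bounded, it is $M^{-1/2}+(NM)^{-1/4}+N^{-3/2}$. Where principal components fall short, a regression of local covariance changes attains these rates. With bounded row sums and additional regularity conditions, it gives valid confidence regions for $N^2\ll M\ll N^6$, a range in which the bias of principal components can dominate their standard error.

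**Keywords:** Approximate factor model, High-frequency data, Minimax lower bound, Stochastic volatility, Identification through heteroskedasticity

**JEL classification:** C14, C38, C55, C58

## 1 Introduction

High-frequency data sets often contain many more time points than assets. A year of five-minute returns has about 20,000 observations, while a stock index may have 30, 100 or 500 members. In such data the precision of estimated factor loadings can be limited by the size of the cross-section. The estimated factors contain some undiversified idiosyncratic risk, and faster sampling does not remove the resulting bias.

Pelger (2015) quantifies this for $N$ semimartingales observed $M$ times on a fixed interval. The principal component loadings have error $O_p(M^{-1/2}+N^{-1/2})$ if the residual covariation matrix has bounded eigenvalues (his Theorem 1). The error is $O_p(M^{-1/2}+N^{-1})$ if it has bounded row sums, and inference then requires $\sqrt M/N\to0$ (his Theorems 3 and 6). This paper asks how far any estimator can improve on these results.

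The answer rests on two features of his model: the factors can have stochastic volatility, and they are independent of the residuals. I assume that prices are continuous, that factor volatility does move, and that the residual covariances move at most at diffusive speed, uniformly in $N$. I then obtain matching upper and lower bounds.

| Residual covariance | Principal components | Minimax rate | Gain starts at | Rate stops improving at |
|---|---|---|---|---|
| Bounded row sums | $M^{-1/2}+N^{-1}$ | $M^{-1/2}+N^{-1/2}M^{-1/4}+N^{-2}$ | $M\asymp N^2$ | $M\asymp N^6$ |
| Bounded eigenvalues | $M^{-1/2}+N^{-1/2}$ | $M^{-1/2}+(NM)^{-1/4}+N^{-3/2}$ | $M\asymp N$ | $M\asymp N^5$ |

The upper bounds hold for every admissible factor process. The lower bounds hold for a particular one, even if its law is known. Without stochastic volatility, or without independence, the principal component rate cannot be improved. Without the limit on the speed of the residual covariances, the gain is at most logarithmic.

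To see where the rate comes from, take one factor with spot variance $v(t)$ and bounded row sums. The spot covariance of asset $i$ with the estimated factor behaves like
$$\Lambda_i v(t)+N^{-1}g_i(t),$$
where $g_i$ is an unknown idiosyncratic process. Principal components average over time and inherit the bias $N^{-1}\int g_i$. The innovations of $v$ and $g_i$, however, are independent. Comparing changes within $n$ blocks turns the bias into noise of order $1/(N\sqrt n)$, at a sampling cost of $\sqrt{n/M}$. The best $n$ gives $N^{-1/2}M^{-1/4}$. The estimated factor variance is itself contaminated at order $1/N$, which produces the term $N^{-2}$.

The condition $\sqrt M/N\to0$ goes back to the long-horizon theory of Bai (2003). A version of it is still imposed in recent work on simultaneous inference (arXiv:2612.33966). Existing refinements of principal components exploit a diagonal or sparse residual covariance matrix, as in Zhang, Cai and Wu (2022) and Bai and Liao (2016). I assume neither. The lower bounds of Zhu (2019) concern weak factors, whereas the factors here are strong.

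That changing variances help identification is an established idea, due to Sentana and Fiorentini (2001) and Rigobon (2003) and extended by Lewis (2021). Pfister, Weichwald, Bühlmann and Schölkopf (2019) difference covariance matrices to remove noise whose covariance is constant within groups. The closest argument to mine is that of Datta and Stein (2025), who show when regressing local differences is consistent under spatial confounding. Vetter (2015) and Kalnina and Tewou (2024) use differences of local realized covariances in fixed dimension. The exponent $1/4$ reflects the same trade-off as in Gloter and Jacod (2001). To my knowledge, the minimax rates above and the accompanying inference are new.

Sections 2 and 3 present the model and the estimator. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 treats inference, Section 7 adds price jumps, and Section 8 concludes. The appendices contain the proofs.

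## 2 Model Setup

The log-prices follow
$$X_i(t)=\Lambda_i^\top F(t)+e_i(t),\qquad i=1,\dots,N,\quad t\in[0,1],$$
and are observed at the times $j/M$. The number of factors $K$ is fixed and known. For any process $Y$, the $j$th observed increment is $Y_j$, and for asset $i$ it is $X_{j,i}$. I write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm.

**Assumption 1. Factors.** *The process $F$ does not depend on $N$ or $M$. On a filtration $\mathcal F^F$ with a $d$-dimensional Brownian motion $W$,*
$$dF=\mu\,dt+\sigma\,dW,\qquad V=\sigma\sigma^\top,\qquad dV=\tilde\mu\,dt+\sum_{l=1}^d\eta_l\,dW_l+dJ.$$
*The processes $\mu,\sigma,V^{-1},\tilde\mu$ and the symmetric matrices $\eta_l$ are bounded and progressively measurable. $J$ is a purely discontinuous martingale with $\mathbb E\|J(t)-J(s)\|^2\le C|t-s|$.*

**Assumption 2. Stochastic volatility.** *The matrix $\int_0^1\sum_l\eta_l(t)^2dt$ is almost surely positive definite.*

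These assumptions allow leverage effects and volatility jumps. For one factor, Assumption 2 says that its variance has a nonzero diffusive part.

Fix a constant $C_0\ge3K$. A number $\kappa\in[1,\sqrt N]$, which may vary with $N$ and $M$, measures cross-sectional dependence.

**Assumption 3. Approximate factor structure.**

1. **Loadings.** *$\Lambda$ is deterministic, $\Lambda^\top\Lambda/N=I_K$ and $\|\Lambda_i\|\le C_0$.*
2. **Independence.** *$e$ is a continuous martingale with $d[e,e]=G\,dt$, on a filtration $\mathcal F^e$ that is independent of $\mathcal F^F$.*
3. **Size of covariances.** *$\|G(t)\|_{op}\le C_0$ and $\sum_k|G_{ik}(t)|\le C_0\kappa$ for all $i$ and $t$.*
4. **Speed of covariances.** *For all $i,s,t$ and deterministic unit vectors $x$,*
$$\big\|(G(t)-G(s))x\big\|_{L^2}\le C_0|t-s|^{1/2},\qquad \Big\|\sum_k|G_{ik}(t)-G_{ik}(s)|\Big\|_{L^2}\le C_0\kappa|t-s|^{1/2}.$$

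Let $\mathcal P_\kappa$ be the class of pairs $(\Lambda,e)$ satisfying Assumption 3, and put
$$\beta=\kappa/N.$$
The case $\kappa=1$ corresponds to bounded row sums. For $\kappa=\sqrt N$ the row sum conditions follow from the others, which gives the bounded eigenvalue case.

Point 4 has no counterpart in Pelger (2015). It is a uniform version of the requirement that $G$ is an Itô semimartingale. For example, points 3 and 4 hold with $\kappa=1$ and a suitable $C_0$ if $G=BDB^\top$, where $B$ is constant with bounded absolute row and column sums, and $D$ is diagonal with uniformly bounded entries whose increments have $L^2$-norm at most $C|t-s|^{1/2}$.

## 3 Estimation Approach

The first step is principal component analysis. The matrix $\hat\Lambda$ consists of the $K$ leading eigenvectors of $\sum_jX_jX_j^\top$, scaled so that $\hat\Lambda^\top\hat\Lambda/N=I_K$, and $\hat F_j=\hat\Lambda^\top X_j/N$. Let $H$ be an orthogonal matrix that minimizes $\|\hat\Lambda-\Lambda H\|$.

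For the second step, form $n$ blocks $I_b=((b-1)\ell,b\ell]$ of length $\ell=3\lfloor M/(3n)\rfloor/M$. The function $h_b$ equals $n$, $-2n$ and $n$ on the three thirds of $I_b$, and zero elsewhere. Write $h_{b,j}$ for its value on the $j$th sampling interval. Then
$$S_b(Y,Z)=\sum_jh_{b,j}Y_jZ_j^\top$$
is a second difference of local realized covariances. Set
$$\hat A_b=S_b(\hat F,\hat F),\qquad \hat a_b=S_b(\hat F,X_i),\qquad \hat Q=\sum_{b=1}^n\hat A_b^2.$$
The *volatility regression estimator* is the least squares coefficient of $\hat a_b$ on $\hat A_b$:
$$\tilde\Lambda_i=\hat Q^{-1}\sum_{b=1}^n\hat A_b\hat a_b.$$
It needs no bias correction and no estimate of the residual covariance matrix.

## 4 Convergence Rates

All limits are for $N,M\to\infty$. They hold along arbitrary sequences of $(\Lambda,e)\in\mathcal P_\kappa$ and of assets $i$, and are therefore uniform in both. Let $\bar e=\Lambda^\top e/N$.

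**Proposition 1. Bias of principal components.** *Under Assumptions 1 and 3,*
$$H\hat\Lambda_i-\Lambda_i=[F,F]^{-1}[\bar e,\,e_i-\Lambda_i^\top\bar e]+O_p(M^{-1/2})+o_p(N^{-1}).$$
*The first term is $O(\beta)$. For every $F$, it has exact order $\beta$ for some member of $\mathcal P_\kappa$ with constant $G$.*

Stochastic volatility therefore does not help principal components. It does help the second step.

**Theorem 1. Rate of the volatility regression.** *Suppose Assumptions 1 to 3 hold, $\beta\sqrt M\to\infty$ and $n\asymp\beta\sqrt M$. Then*
$$\tilde\Lambda_i-H^\top\Lambda_i=O_p\big(\beta^{1/2}M^{-1/4}+\beta/N\big).$$

Define
$$r=M^{-1/2}+\beta^{1/2}M^{-1/4}+\beta/N.$$
If $\beta\sqrt M$ is bounded, then $r\asymp M^{-1/2}$ and principal components attain $r$. If $\beta\sqrt M\to\infty$, then $r=o(\beta)$ and the volatility regression attains $r$.

## 5 Lower Bounds

The next theorem shows that none of the three terms of $r$ can be removed, even if the estimator is judged under the rotation most favorable to it.

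**Theorem 2. Minimax lower bound.** *There are a factor process satisfying Assumptions 1 and 2 and a constant $c>0$ such that, for all sufficiently large $N$ and $M$, all $\kappa\in[1,\sqrt N]$ and every estimator $\check\Lambda_1$,*
$$\sup_{(\Lambda,e)\in\mathcal P_\kappa}\mathbb P\Big(\min_{O^\top O=I_K}\|\check\Lambda_1-O^\top\Lambda_1\|\ge c\,r\Big)\ge\frac13.\tag{1}$$

With bounded row sums, the minimax rate is thus $M^{-1/2}$ if and only if $M=O(N^2)$. The boundary in Pelger's Theorem 3 is the right one, but the rate $1/N$ beyond it can be improved by a factor of up to $N$.

**Theorem 3. The conditions are needed for a polynomial gain.** *Inequality (1) holds with $r$ replaced by*

1. *$M^{-1/2}+\beta$, if $F$ is a standard Brownian motion;*
2. *$M^{-1/2}+\beta$, for the factor process of Theorem 2, if independence in Assumption 3 is weakened to $[F,e]=0$ on a common filtration;*
3. *$M^{-1/2}+\beta(\log M)^{-3/2}$, for the factor process of Theorem 2, if point 4 of Assumption 3 is dropped.*

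Part 1 shows that both of Pelger's rates are optimal once constant volatility is admitted. Part 2 matters for applications. Kalnina and Tewou (2024) find that idiosyncratic volatilities move with market volatility. If residual covariances may depend on factor volatility in this way, no estimator can guarantee an improvement.

## 6 Asymptotic Distribution

Inference uses the usual White (1980) standard errors of the second-step regression. With residuals $\hat r_b=\hat a_b-\hat A_b\tilde\Lambda_i$, put
$$\hat\Sigma=\sum_b\hat A_b\hat r_b\hat r_b^\top\hat A_b,\qquad \hat\Omega=\hat Q^{-1}\hat\Sigma\hat Q^{-1}.$$

**Assumption 4. Regularity for inference.** *$J=0$ and $\mathcal F^F$ is the augmented filtration of $W$. Moreover $G_{ii}(t)\ge1/C_0$, and point 4 of Assumption 3 holds with $L^4$-norms.*

**Theorem 4. Feasible confidence regions.** *Suppose Assumptions 1 to 4 hold, $n\asymp\beta\sqrt M\to\infty$ and $n=o(N^2)$. Then $\hat\Omega=O_p(r^2)$ and*
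$$(\tilde\Lambda_i-H^\top\Lambda_i)^\top\hat\Omega^{-1}(\tilde\Lambda_i-H^\top\Lambda_i)\xrightarrow{D}\chi^2_K.$$

The conditions on $n$ mean $N^2\ll M\ll N^6$ for bounded row sums and $N\ll M\ll N^5$ for bounded eigenvalues. The classes $\mathcal P_\kappa$ increase with $\kappa$. Hence $n\asymp\sqrt{M/N}$ gives valid inference in the second range without knowledge of $\kappa$.

## 7 Price Jumps

Finitely many jumps can be removed by truncation, as in Mancini (2009).

**Proposition 2. Robustness to jumps and drift.** *Suppose the conditions of Theorem 1 hold and $M\ge N^2\log^4M$. We observe $X^*=X+\int a\,dt+\Pi$, where $\max_i|a_i|\le C_0$ and $\Pi$ is piecewise constant. The jump times of $\Pi$ have intensity at most $C_0N$, and the jump sizes are arbitrary. Set the whole vector $X_j^*$ to zero whenever $\max_i|X^*_{j,i}|>M^{-1/2}\log M$. Then Theorem 1 holds for the estimator computed from these increments.*

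The factor process in Theorem 2 is continuous. I do not claim optimality for factors that are known to jump, since their jumps carry further information (Li, Todorov and Tauchen, 2017).

## 8 Conclusion

With bounded row sums, the $1/N$ error of principal component loadings cannot be avoided when factor volatility is constant. When factor volatility is stochastic and independent of the residuals, and residual covariances move at most at diffusive speed, the data contain more information. A regression of covariance changes extracts it at the optimal rate, down to a floor of $N^{-2}$. The results are asymptotic and assume constant loadings and synchronous, noise-free prices. The optimal rate under microstructure noise remains open.

## A Structure of Appendix

Appendix B collects moment bounds. Appendix C proves the convergence rates and Appendix D the lower bounds. Appendices E and F treat inference and jumps. Constants $C$ do not depend on $N,M,\kappa,i$ or the member of $\mathcal P_\kappa$. BDG stands for the Burkholder-Davis-Gundy inequality.

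Whenever the blocks $I_b$ appear, $n\asymp\beta\sqrt M\to\infty$. Put $\varepsilon=\sqrt{n/M}$. Then
$$\varepsilon\asymp\beta/\sqrt n\asymp\beta^{1/2}M^{-1/4},\qquad n\varepsilon^2\asymp\beta^2\le1/N,\qquad M/N\to\infty,\qquad n\ell\to1.\tag{A.1}$$
We have $\int h_b=0$, $\int|h_b|\le2$ and $\int h_b^2\le2n$. The function $\phi_b(t)=\int_t^1h_b$ vanishes outside $I_b$, and
$$|\phi_b|\le1,\qquad\int\phi_b=0,\qquad\omega:=\int\phi_b^2=\frac{n^2\ell^3}{27}\sim\frac1{27n}.\tag{A.2}$$

## B Intermediate Asymptotic Results

**Lemma B.1. Sampling error.** *Let each of $Y,Z$ be a component of $F$, or $x^\top e$ for a deterministic unit vector $x$. Let $h$ be deterministic and constant on sampling intervals. Then $\sum_jh_jY_jZ_j-\int h\,d[Y,Z]$ is the sum of a martingale integral with $L^4$-norm at most $C(\int h^2/M)^{1/2}$ and a drift term with $L^4$-norm at most $CM^{-1/2}\int|h|$.*

*Proof.* Let $\underline t$ be the last observation time before $t$. By Itô's formula the difference equals
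$$\int h\,(Y(t)-Y(\underline t))\,dZ+\int h\,(Z(t)-Z(\underline t))\,dY.$$
The increments in parentheses have $L^4$-norm at most $CM^{-1/2}$. Drifts and spot variances are bounded, so BDG and Minkowski's inequality give the claim. ∎

Taking $h=n1_{I_b}$ and summing second moments over $b$ gives
$$\max_b\Big|n\sum_{j\in I_b}Y_j^2-n\int_{I_b}d[Y,Y]\Big|=O_p(\sqrt n\,\varepsilon)=o_p(1),\tag{B.1}$$
where $j\in I_b$ refers to the increments in block $b$.

Let $A_b=S_b(F,F)$. Integration by parts gives $\int h_bV\,dt=\int\phi_b\,dV$. Hence
$$A_b=A_b^W+A_b^J+A_b^S+A_b^D,\qquad A_b^W=\sum_l\int\phi_b\eta_l\,dW_l,\qquad A_b^J=\int\phi_b\,dJ.$$
Here $A_b^S$ is the martingale part of the sampling error, and $A_b^D$ is its drift part plus $\int\phi_b\tilde\mu\,dt$. The first three terms are martingale differences in $b$. By Lemma B.1 and (A.1),
$$\|A_b^W\|_{L^4}+\|A_b^J\|_{L^2}\le Cn^{-1/2},\qquad\|A_b^S\|_{L^4}\le C\varepsilon,\qquad\|A_b^D\|_{L^4}\le C/n.\tag{B.2}$$

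**Lemma B.2. Variation of the regressor.** $\sum_bA_b^2\succeq\frac1{27}\int_0^1\sum_l\eta_l^2\,dt+o_p(1)$.

*Proof.* By (B.2), dropping $A_b^S+A_b^D$ changes the sum by $o_p(1)$. Also $(A_b^J)^2\succeq0$.

Continuous and purely discontinuous martingales are orthogonal. The products $A_b^WA_b^J$ are therefore martingale differences, with $L^{4/3}$-norm at most $C/n$. Scalar martingale differences satisfy $\mathbb E|\sum D_b|^{4/3}\le2\sum\mathbb E|D_b|^{4/3}$ (von Bahr and Esseen, 1965). Thus the cross terms sum to $o_p(1)$.

The matrices $(A_b^W)^2-\int\phi_b^2\sum_l\eta_l^2dt$ are martingale differences with $L^2$-norm at most $C/n$, so they also sum to $o_p(1)$. Finally, $\int f\sum_b\phi_b^2\to\frac1{27}\int f$ for continuous $f$ by (A.2). Since $\sum_b\phi_b^2\le1$, this extends to integrable $f$. ∎

The next lemma is where independence removes the bias.

**Lemma B.3. Averaging over blocks.** *Let $B_b$ be $\mathcal F_1^F$-measurable matrices.*

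1. *Suppose $B_b=B_b'+B_b''$, where the $B_b'$ are martingale differences on $\mathcal F^F$. If the matrices $z_b$ are $\mathcal F_1^e$-measurable, then*
$$\mathbb E\Big\|\sum_bB_b\otimes z_b\Big\|^2\le2\Big(\sum_b\mathbb E\|B_b'\|^2+n\sum_b\mathbb E\|B_b''\|^2\Big)\max_b\mathbb E\|z_b\|^2.$$
2. *Let $f_j$ be $\mathcal F_1^F$-measurable vectors and $x$ a deterministic unit vector. Put $U_b=\sum_jh_{b,j}f_j\,(x^\top e)_j$ and $\delta_b=n\sum_{j\in I_b}\|f_j\|^2$. Then*
$$\mathbb E\big[\|U_b\|^4\mid\mathcal F_1^F\big]\le C\varepsilon^4\delta_b^2,\qquad\mathbb E\Big[\big\|\sum_bB_b\otimes U_b\big\|^2\,\Big|\,\mathcal F_1^F\Big]\le C\varepsilon^2\sum_b\|B_b\|^2\delta_b.$$

*Proof.* By independence the terms $B_b'\otimes z_b$ are orthogonal in $L^2$. Applying Cauchy-Schwarz to the terms with $B_b''$ gives part 1.

Given $\mathcal F_1^F$, the $U_b$ are stochastic integrals with known integrands over disjoint intervals. Their quadratic variations have trace at most $C\varepsilon^2\delta_b$. Part 2 follows from BDG and orthogonality. ∎

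Take $p=2$, or $p=4$ under Assumption 4. For an array of matrices $Y=(Y_b)_{b\le n}$ define
$$|Y|_p=\Big(\frac1n\sum_b\|Y_b\|^p\Big)^{1/p},\qquad|Y|_*=|Y|_p+\Big\|\sum_bA_b\otimes Y_b\Big\|.$$
These norms are invariant under transposition. For random matrices $L,R$ that do not depend on $b$,
$$|LYR|_*\le\|L\|_{op}\|R\|_{op}|Y|_*.\tag{B.3}$$
By (B.2), $|A|_p=O_p(n^{-1/2})$.

**Lemma B.4. Orders of the residual terms.** *For deterministic unit vectors $x$,*
$$|S(F,x^\top e)|_*=O_p(\varepsilon),\qquad|S(\bar e,e_i)|_*=O_p(\varepsilon),\qquad|S(e,x^\top e)|_*=O_p(n^{-1/2}).$$
*Moreover $|S(F,e)|_*=O_p(\sqrt N\varepsilon)$ and $|S(e,e)|_*=O_p(\sqrt{N/n})$.*

*Proof.* For the terms with $F$, apply Lemma B.3(2) with $f_j=F_j$. Here $\max_b\delta_b=O_p(1)$ by (B.1), and $\sum_b\|A_b\|^2=O_p(1)$. For $S(F,e)$, sum the squared conditional $L^p$- and $L^2$-norms over the $N$ coordinates.

The other terms are $\mathcal F_1^e$-measurable. By Lemma B.3(1) and (B.2), it suffices to bound their $L^p$-norms for each $b$. Since $\int h_b=0$,
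$$\int h_bG\,dt=\int h_b(t)\big(G(t)-G((b-1)\ell)\big)dt.$$
The components of $\sqrt N\bar e$ have the form $x^\top e$ with unit $x$. Point 4 of Assumption 3, Lemma B.1 and (A.1) therefore give
$$\|S_b(\bar e,e_i)\|_{L^p}\le C\Big(\frac\beta{\sqrt n}+\frac\varepsilon{\sqrt N}\Big)\le C\varepsilon,\qquad\|S_b(e,x^\top e)\|_{L^p}\le C\Big(\frac1{\sqrt n}+\sqrt N\varepsilon\Big)\le\frac C{\sqrt n}.\tag{B.4}$$
Summing the squares of the second bound over the coordinate vectors handles $S(e,e)$. ∎

## C Estimation of the Loadings

Replacing $\hat\Lambda$ by $\hat\Lambda H^\top$ multiplies $\hat\Lambda_i$ and $\tilde\Lambda_i$ by $H$. It leaves the statistic of Theorem 4 unchanged. We may therefore assume $H=I_K$, in which case $P=\hat\Lambda^\top\Lambda/N$ is symmetric. Put $\Theta=(\hat\Lambda-\Lambda)/N$.

**Lemma C.1. First step.** *Under Assumptions 1 and 3,*
$$\sqrt N\|\Theta\|=O_p(N^{-1}+M^{-1/2}),\qquad P-I_K=O_p(N^{-2}+M^{-1}).$$

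*Proof.* Let $S_0(Y,Z)=\sum_jY_jZ_j^\top$. Lemma B.1 with $h=1$ gives
$$\|S_0(F,e)\|+\|S_0(e,e_i)-[e,e_i]\|=O_p(\sqrt{N/M}),\qquad\|S_0(e,e)-[e,e]\|=O_p(N/\sqrt M).\tag{C.1}$$
Thus $S_0(X,X)/N$ differs from $\Lambda S_0(F,F)\Lambda^\top/N$ by $O_p(N^{-1}+M^{-1/2})$ in spectral norm. The latter matrix has rank $K$. Its $K$th eigenvalue is bounded away from zero with probability tending to one.

By the Davis-Kahan theorem (Yu, Wang and Samworth, 2015, Theorem 2), the optimally rotated leading eigenvector matrices differ by at most $2^{3/2}\sqrt K$ times the spectral norm of the perturbation, divided by this eigenvalue. This is the first bound. The second follows from $P=I_K-N\Theta^\top\Theta/2$. ∎

Write
$$\hat F=PF+\nu,\qquad\nu=\hat\Lambda^\top e/N=\bar e+\Theta^\top e.$$
For $b=0,1,\dots,n$ we have the exact identity
$$S_b(\hat F,X_i)=S_b(\hat F,\hat F)P^{-1}\Lambda_i+\hat\rho_b,\tag{C.2}$$
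where
$$\hat\rho_b=PS_b(F,e_i)+S_b(\nu,e_i)-\big(PS_b(F,\nu)+S_b(\nu,\nu)\big)P^{-1}\Lambda_i.$$

**Proof of Proposition 1.** The eigenvector equation gives $\hat\Lambda_i=S_0(\hat F,\hat F)^{-1}S_0(\hat F,X_i)$. By Lemma B.1 and (C.1), $S_0(F,e_i)$ and $S_0(F,\nu)$ are $O_p(M^{-1/2})$. Up to errors $O_p(M^{-1/2}+\|\Theta\|)$,
$$S_0(\nu,e_i)=[\bar e,e_i]=O(\beta),\qquad S_0(\nu,\nu)=[\bar e,\bar e]=O(1/N).$$
Hence $S_0(\hat F,\hat F)=[F,F]+O_p(N^{-1}+M^{-1/2})$. The expansion follows from (C.2) and Lemma C.1.

For the last claim, take the loadings and residuals of Appendix D with $\theta=0$ and $y\equiv(0,1/4,0)^\top$. Then $\Lambda_1=0$ and $\|[\bar e,e_1]\|=\beta/4$. ∎

**Proof of Theorem 1.**

**Step 1: Removing the first-step error.** Since $M/N\to\infty$, both $\Theta$ and $P-I_K$ are $o_p(1/N)$. Lemma B.4 and (B.3) give
$$|S(F,\nu)|_*=O_p\Big(\frac\varepsilon{\sqrt N}\Big),\qquad|S(\bar e,\bar e)|_*=O_p\Big(\frac1{N\sqrt n}\Big),$$
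$$|S(\nu,e_i)-S(\bar e,e_i)|_*+|S(\nu,\nu)-S(\bar e,\bar e)|_*=o_p\Big(\frac1{N\sqrt n}\Big).$$
By (A.1), $\varepsilon/\sqrt N\le C/(N\sqrt n)\le C\varepsilon$. Define
$$\rho_b=S_b(F,e_i)+z_b,\qquad z_b=S_b(\bar e,e_i)-S_b(\bar e,\bar e)\Lambda_i.$$
Using $\hat A_b=PA_bP+PS_b(F,\nu)+S_b(\nu,F)P+S_b(\nu,\nu)$, we obtain
$$|\hat A-A|_p=O_p\Big(\frac1{N\sqrt n}\Big),\qquad|\rho|_*=O_p(\varepsilon),\qquad|\hat\rho-\rho|_*=o_p(\varepsilon).\tag{C.3}$$

**Step 2: The regression.** By (C.3), $\hat Q=\sum_bA_b^2+o_p(1)$. By (B.2), Lemma B.2 and Assumption 2, both $\hat Q$ and $\hat Q^{-1}$ are $O_p(1)$. Identity (C.2) gives $\hat Q(\tilde\Lambda_i-P^{-1}\Lambda_i)=\sum_b\hat A_b\hat\rho_b$. Furthermore
$$\Big\|\sum_b(\hat A_b-A_b)\hat\rho_b\Big\|\le n|\hat A-A|_2|\hat\rho|_2=O_p(\sqrt n\,\varepsilon/N)=O_p(\beta/N).$$
Lemma C.1 gives $P^{-1}\Lambda_i-\Lambda_i=O_p(\beta/N)+o_p(\varepsilon)$. Therefore
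$$\hat Q(\tilde\Lambda_i-\Lambda_i)=\sum_bA_b\rho_b+o_p(\varepsilon)+O_p(\beta/N).\tag{C.4}$$
The sum on the right has norm at most $C|\rho|_*=O_p(\varepsilon)$. ∎

## D Lower Bounds

I use the two-point method and the standard inequalities between total variation (TV), Hellinger and Kullback-Leibler distances (Tsybakov, 2009, Chapter 2).

Suppose that two admissible models have $\|\Lambda_1\|=0$ and $\|\Lambda_1\|=\theta$, and that their data distributions are within TV distance $1/3$. The loss in (1) is at least $\big|\|\check\Lambda_1\|-\|\Lambda_1\|\big|$. Under one of the two models it is then at least $\theta/2$ with probability at least $1/3$. It suffices to construct such a pair for each term of each rate.

### D.1 A family of models

Fix $\tau\in(0,1/3]$ so small that $\mathbb P(\sup_{t\le1}\|\tau B(t)\|\ge1/8)\le1/20$ for every Brownian motion $B$ in $\mathbb R^3$ with covariance matrix at most $2I_3$.

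**Factors.** Let $v$ be the process $1+\tau W_2$, stopped when it reaches $1/2$ or $3/2$. The first factor is $\int\sqrt v\,dW_1$, and the others are independent copies. Assumptions 1 and 2 hold.

**Loadings.** Split assets $2,\dots,N$ into $K$ groups of size at least $N/(2K)$. Let $u_k$ be the indicator of group $k$ scaled to unit length, and let $\iota$ be the first coordinate vector. For $0\le\theta\le1/24$, the columns of $\Lambda$ are
$$\sqrt{N-\theta^2}\,u_1+\theta\iota,\quad\sqrt Nu_2,\quad\dots,\quad\sqrt Nu_K.$$
Point 1 of Assumption 3 holds, and $\|\Lambda_1\|=\theta$.

**Residuals.** For a process $y$ in $\mathbb R^3$ with $\|y\|\le1/4$, put
$$G=I_N+y_1u_1u_1^\top+\frac\kappa{\sqrt N}y_2(u_1\iota^\top+\iota u_1^\top)+y_3\iota\iota^\top.$$
Let $e=\int G^{1/2}dB^e$, where $B^e$ is a Brownian motion independent of everything else. The matrix $G-I_N$ is linear in $y$. Its spectral norm is at most $\sqrt2\|y\|$ and its absolute row sums are at most $\sqrt2\kappa\|y\|$. Thus point 3 holds. Point 4 holds if $\mathbb E\|y(t)-y(s)\|^2\le|t-s|$, and point 2 holds if $y$ is independent of $\mathcal F_1^F$. Call this model $(\theta,y)$.

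**Reduction to two dimensions.** The projection of $X$ on the orthogonal complement of $u_1$ and $\iota$ is independent of the remaining two coordinates. Its law does not depend on $(\theta,y)$, so we can discard it. Given $(v,y)$, the pair $(u_1^\top X/\sqrt N,X_1)$ has independent centered Gaussian increments. Direct calculation shows that its spot covariance is $\mathsf C(v,y+wv)$, where
$$\mathsf C(v,y)=\begin{pmatrix}v+(1+y_1)/N&\beta y_2\\ \beta y_2&1+y_3\end{pmatrix},\qquad w=\Big(-\theta^2,\ \frac\theta\beta\sqrt{1-\theta^2/N},\ \theta^2\Big)^\top.\tag{D.1}$$
Note that $\|w\|\le2\theta/\beta$.

Changing the loading from $0$ to $\theta$ is therefore the same as adding $wv$ to $y$. Independence forbids this choice of $y$, so the shift has to be hidden in the randomness of $y$.

**Lemma D.1. Hiding a shift.** *Let $y$ be independent of $v$. Let $\bar v$ be a function of the path of $v$ with values in $[0,3/2]$. The TV distance between the data distributions of $(\theta,y)$ and $(0,y)$ is at most*
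$$C\theta\Big(M\,\mathbb E\int_0^1(v-\bar v)^2dt\Big)^{1/2}+\mathbb E\,\mathrm{TV}\big(\mathcal L(y+w\bar v\mid v),\,\mathcal L(y)\big).$$

*Proof.* Compare both distributions with the Gaussian mixture that has spot covariance $\mathsf C(v,y+w\bar v)$. All three spot covariance matrices have eigenvalues in $[1/8,4]$. On this set, the Kullback-Leibler divergence between centered Gaussian laws is at most a constant times the squared distance between their covariance matrices.

The entries of $\mathsf C(v,y+wv)-\mathsf C(v,y+w\bar v)$ are bounded by $\theta|v-\bar v|$. Condition on $(v,y)$, rescale the increments by $\sqrt M$ and sum over them. The divergence is at most $CM\theta^2\int(v-\bar v)^2$. Pinsker's inequality and convexity give the first term.

Given $v$, the intermediate distribution and that of $(0,y)$ arise from the same Markov kernel, applied to $y+w\bar v$ and to $y$. This gives the second term. ∎

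For an integer $m$, let $\bar v_m$ be piecewise linear with $\bar v_m(0)=0$ and $\bar v_m(k/m)=v(k/m)$ for $k=1,\dots,m$. Since $v$ is bounded and $\mathbb E(v(t)-v(s))^2\le|t-s|$,
$$\mathbb E\int(v-\bar v_m)^2dt\le C/m,\qquad\mathbb E\int(\bar v_m')^2dt\le Cm.\tag{D.2}$$

### D.2 Proof of Theorem 2

**Step 1: The term $M^{-1/2}$.** Apply Lemma D.1 with $y=0$, $\bar v=0$ and $\theta=cM^{-1/2}$ for a small constant $c$.

**Step 2: The term $\beta^{1/2}M^{-1/4}$.** We may assume $\beta\sqrt M\ge1$, since otherwise Step 1 gives a larger bound. Let $B$ be an independent standard Brownian motion in $\mathbb R^3$. Let $y$ be $\tau B$, stopped when its norm reaches $1/8$. Take $\bar v=\bar v_m$ with $m=\lceil\beta\sqrt M\rceil$.

By the Cameron-Martin formula, the divergence between $\tau B+w\bar v$ and $\tau B$, given $v$, is $\|w\|^2\int(\bar v')^2/(2\tau^2)$. Stopping changes each of the two laws by at most $1/20$ in TV. Lemma D.1 and (D.2) bound the TV distance of the data by
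$$C\theta\sqrt{M/m}+C\theta\sqrt m/\beta+1/10.$$
For $\theta=c\beta^{1/2}M^{-1/4}$ with small $c$, this is at most $1/3$.

**Step 3: The term $\beta/N$.** Put $q=(N,0,0)^\top$. The matrix $\mathsf C(v,y)$ depends on $(v,y)$ only through $qv+y$. Take $\theta=\beta/(12N)$, so that $\|w\|\le1/(6N)$, and define
$$\Gamma=I_3+qq^\top-(q+w)(q+w)^\top.$$
Then $\|\Gamma-I_3\|_{op}\le2N\|w\|+\|w\|^2<1/2$. Let $B'$ be a Brownian motion with covariance matrix $\Gamma$, independent of the factors. Put $y'=-w+\tau B'$, stopped when $\|\tau B'\|$ reaches $1/8$.

With $y$ as in Step 2, both $(0,y)$ and $(\theta,y')$ belong to $\mathcal P_\kappa$. Their spot covariances are the same function of $qv+y$ and of $(q+w)v+y'$. Without stopping, these two processes are
$$q+\tau(qW_2+B)\qquad\text{and}\qquad q+\tau\big((q+w)W_2+B'\big).$$
They have the same law by the choice of $\Gamma$. Each of the four stopping events has probability at most $1/20$. The TV distance is therefore at most $1/5$, for every $M$. ∎

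### D.3 Proof of Theorem 3

Step 1 above gives the term $M^{-1/2}$ in all three cases, and it also applies to $v\equiv1$.

**Parts 1 and 2.** Take $\theta=\beta/12$, so that $\|wv\|\le1/4$. By (D.1), the models $(\theta,0)$ and $(0,wv)$ generate the same data distribution. If $v\equiv1$, both belong to $\mathcal P_\kappa$. If $v$ is stochastic, both satisfy points 1, 3 and 4 of Assumption 3, and $[F,e]=0$.

**Part 3.** Let $L=\lceil\log_2M\rceil$ and $\bar v=\bar v_{2^L}$. The first term in Lemma D.1 is at most $C\theta$.

Expand $\bar v=\sum_{l=0}^L\sum_kv_{lk}\psi_{lk}$ in the Faber-Schauder basis. Level zero is the function $t$. Level $l\ge1$ consists of $2^{l-1}$ tents of height one on adjacent dyadic intervals. The coefficient of a tent is the value of $\bar v$ at its midpoint minus the average at its endpoints. The first coefficient of each level is bounded, and the others have second moment at most $C2^{-l}$. Hence $\sum_k\mathbb Ev_{lk}^2\le C$ for every $l$.

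Let the three components of $y$ be independent copies of
$$\frac1{8(L+1)}\sum_{l=0}^L\sum_k\zeta_{lk}\psi_{lk}.$$
The $\zeta_{lk}$ are drawn independently at time zero from the density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|y\|\le1/4$, so points 1 to 3 of Assumption 3 hold.

The square root of this density is Lipschitz and compactly supported. A shift by $s$ therefore has squared Hellinger distance at most $Cs^2$. Squared Hellinger distances are subadditive over independent coordinates. Thus the second term in Lemma D.1 is at most
$$CL\|w\|\Big(\sum_{l,k}\mathbb Ev_{lk}^2\Big)^{1/2}\le CL^{3/2}\theta/\beta.$$
Take $\theta=c\beta L^{-3/2}$ with small $c$. ∎

## E Asymptotic Distribution

**Proof of Theorem 4.** Since $n=o(N^2)$, we have $\beta/N=o(\varepsilon)$ and $r\asymp\varepsilon$. By (C.4), the relevant term is $\sum_bA_b\rho_b$. Its normalized variance need not converge, because $e$ varies with $N$. I therefore approximate it by a variable that is exactly conditionally Gaussian.

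**Step 1: Freezing the coefficients.** For a bounded progressively measurable process $Y$ on $\mathcal F^F$, put
$$Y^{(b)}=\mathbb E\Big[\ell^{-1}\int_{I_b}Y\,dt\,\Big|\,W(\ell),\dots,W((b-1)\ell)\Big].$$
The step process $\sum_bY^{(b)}1_{I_b}$ is an orthogonal projection of $Y$ in $L^2(dt\times d\mathbb P)$, and it converges to $Y$. To see this, consider the processes $f(W(t_1),\dots,W(t_k))1_{(t_k,t']}$, with $t_1<\dots<t_k<t'$ and $f$ bounded and continuous. They span a dense subspace of the progressively measurable processes. Rounding their times down to block endpoints approximates them from within the range of the projection. By boundedness, the convergence also holds in $L^4$.

Let $\xi_b=\int\phi_b\,dW$. These vectors are independent $N(0,\omega I_d)$. The Gaussian process
$$W^\circ(t)=W(t)-\omega^{-1}\sum_b\xi_b\int_0^t\phi_b$$
is uncorrelated with them and hence independent of them. It equals $W$ at all block endpoints because $\int\phi_b=0$. Let $\mathcal H=\sigma(W^\circ)\vee\mathcal F_1^e$, and define
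$$\bar A_b=\sum_l\eta_l^{(b)}\xi_{b,l},\qquad\bar\rho_b=\sigma^{(b)}S_b(W^\circ,e_i)+z_b,\qquad\rho_b^*=\sigma^{(b)}S_b(W,e_i)+z_b.$$
Both $\eta_l^{(b)}$ and $\bar\rho_b$ are $\mathcal H$-measurable. Therefore, given $\mathcal H$,
$$\sum_b\bar A_b\bar\rho_b\sim N(0,\Sigma),\qquad\Sigma=\omega\sum_{b,l}\eta_l^{(b)}\bar\rho_b\bar\rho_b^\top\eta_l^{(b)}.\tag{E.1}$$

**Step 2: The approximation error.** Write $A_b-\bar A_b=B_b'+A_b^D$, where
$$B_b'=\sum_l\int\phi_b(\eta_l-\eta_l^{(b)})\,dW_l+A_b^S$$
are martingale differences. In $A_b^D$ we may replace $\tilde\mu$ by $\tilde\mu-\tilde\mu^{(b)}$, since $\int\phi_b=0$. Step 1 and $n\varepsilon^2\to0$ give
$$\sum_b\mathbb E\|B_b'\|^2+n\sum_b\mathbb E\|A_b^D\|^2\to0.$$
Both parts of Lemma B.3, with (B.1) and (B.4), yield $\sum_b(A_b-\bar A_b)\rho_b=o_p(\varepsilon)$. BDG also gives $|A-\bar A|_4=o_p(n^{-1/2})$.

Next apply Lemma B.3(2) with $f_j=F_j-\sigma^{(b)}W_j^\circ$ for $j\in I_b$, so that $U_b=\rho_b-\bar\rho_b$. The increments of $W$ and $W^\circ$ differ by at most $\|\xi_b\|/(\omega M)$. Cauchy-Schwarz and BDG give
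$$\frac1n\sum_b\mathbb E\delta_b^2\le M\sum_j\mathbb E\|f_j\|^4\le C\sum_b\int_{I_b}\mathbb E\|\sigma-\sigma^{(b)}\|^4dt+\frac{Cn^2}{M^2}\to0.$$
Since $\|\bar A_b\|_{L^4}\le Cn^{-1/2}$, it follows that $\mathbb E\sum_b\|\bar A_b\|^2\delta_b\to0$. The same calculation applies with $W$ in place of $W^\circ$. Hence
$$\sum_bA_b\rho_b=\sum_b\bar A_b\bar\rho_b+o_p(\varepsilon),\qquad|\rho-\bar\rho|_4+|\rho-\rho^*|_4=o_p(\varepsilon).\tag{E.2}$$
In particular $|\bar\rho|_4=O_p(\varepsilon)$ and $\Sigma=O_p(\varepsilon^2)$.

**Step 3: Nondegeneracy.** Replacing $\bar\rho_b$ by $\rho_b^*$ changes $\Sigma$ by $o_p(\varepsilon^2)$. We have
$$\mathbb E\big[\rho_b^*\rho_b^{*\top}\mid\mathcal F_1^e\vee\mathcal F^F_{(b-1)\ell}\big]=z_bz_b^\top+\pi_b\,\sigma^{(b)}\sigma^{(b)\top},\qquad\pi_b=\frac1M\sum_jh_{b,j}^2e_{j,i}^2.$$
By Lemma B.3(2) and (B.4), $\mathbb E\|\rho_b^*\|^4\le C\varepsilon^4$. Replacing $\rho_b^*\rho_b^{*\top}$ by this conditional mean therefore changes $\Sigma$ by a martingale sum of order $O_p(\varepsilon^2/\sqrt n)$.

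By (B.1) and $G_{ii}\ge1/C_0$, we have $\min_b\pi_b\ge\varepsilon^2/(2C_0)$ with probability tending to one. Step 1 and (A.2) now give
$$\varepsilon^{-2}\Sigma\succeq\frac1{54C_0}\int_0^1\sum_l\eta_lV\eta_l\,dt+o_p(1).$$
The integral is positive definite by Assumptions 1 and 2. Thus $\Sigma^{-1}=O_p(\varepsilon^{-2})$.

**Step 4: The variance estimator.** By (C.2), $\hat r_b=\hat\rho_b-\hat A_b(\tilde\Lambda_i-P^{-1}\Lambda_i)$. Step 2 and (C.3) with $p=4$ give $|\hat r-\bar\rho|_4=o_p(\varepsilon)$ and $|\hat A-\bar A|_4=o_p(n^{-1/2})$. Since $\sum_b\|Y_bZ_b\|^2\le n|Y|_4^2|Z|_4^2$,
$$\hat\Sigma=\sum_b\bar A_b\bar\rho_b\bar\rho_b^\top\bar A_b+o_p(\varepsilon^2).$$
Given $\mathcal H$, the summands are independent and their sum has mean $\Sigma$. Its entries have variance at most $C\omega^2\sum_b\|\bar\rho_b\|^4=O_p(\varepsilon^4/n)$. Hence $\hat\Sigma=\Sigma+o_p(\varepsilon^2)$.

Together with (C.4), (E.1), (E.2) and Step 3, this proves both claims. ∎

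## F Price Jumps

**Proof of Proposition 2.** Let $u=M^{-1/2}\log M$ and $X'=X+\int a\,dt$, and let $X_j^\dagger$ be the truncated increments. The exponential inequality for continuous martingales gives
$$\mathbb P\big(\max_{j,i}|X'_{j,i}|>u\big)\le2NM\exp(-c\log^2M)\to0.$$
Outside this event, $X_j^\dagger$ and $X_j'$ differ only on intervals containing a jump, and all their entries are bounded by $u$.

The number $m_b$ of jumps in $I_b$ satisfies $\mathbb Em_b^2\le C(N/n+N^2/n^2)$. Each entry of $S_b(X^\dagger,X^\dagger)-S_b(X',X')$ is bounded by $4nu^2m_b$, whose second moment is at most
$$C(nN+N^2)\log^4M/M^2\le C/M.$$
Here I used $M\ge N^2\log^4M$ and $nN\le C\sqrt{NM}\le CM^{3/4}$. Each entry of $S_b(X',X')-S_b(X,X)$ has $L^2$-norm at most $CM^{-3/2}\sum_j|h_{b,j}|\le CM^{-1/2}$.

The same bounds hold for $S_0$. Thus Lemma C.1 holds for the principal components of the truncated data. The proof of Theorem 1 uses only this lemma and the normalization of $\hat\Lambda$. It therefore applies to the regression computed from $X$ with this first step.

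Keep the first step fixed and replace $X$ by $X^\dagger$ in the regression. By the entrywise bounds, the squared changes in $\hat A_b$ and $\hat a_b$ sum over $b$ to $O_p(n/M)=O_p(\varepsilon^2)$. The quantities $\sum_b\|\hat A_b\|^2$, $\sum_b\|\hat a_b\|^2$ and $\hat Q^{-1}$ are $O_p(1)$. By Cauchy-Schwarz, the estimator changes by $O_p(\varepsilon)$. ∎
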